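# An Elementary Proof That $C^1$ Supersolutions Bound the Discounted Forward Reachability Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi et al. connect control barrier functions (CBFs) to forward reachability through a discounted differential game. Their main theorem says that a $C^1$ supersolution of the game's Hamilton-Jacobi (HJ) variational inequality bounds the value function where either is positive, and that its positive set is robustly control invariant and contains the inevitable Forward Reachable Tube (FRT). In this article, we prove this for bounded Lipschitz dynamics with compact input sets by one estimate along a piecewise constant control. The proof uses no viscosity solutions, dynamic programming, or viability theory. We define the FRT with a positive entry margin, as the original proof implicitly does, and show by example that the inclusion is false without it.

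## 1 Introduction

A CBF certifies safety through a differential inequality, the *barrier constraint* [2]. Reachability analysis certifies safety through the outcome of a game. Choi et al. [1] link the two by extending the minimal forward reachable tube of [3] to systems with disturbance and discounting the past. The barrier constraint then appears in the HJ equation of the game. Their main result, [1, Theorem 6], justifies designing CBFs as supersolutions of that equation.

The proof in [1] passes through the theory of the equation. It checks that the positive part of a CBF is a viscosity solution. It then identifies this solution with the value function through the characterization and uniqueness theorems of Xue et al. [4]. The statements about sets also use the leadership kernels of Cardaliaguet [5].

There is a familiar shortcut, which is to integrate the barrier constraint along a closed-loop trajectory [2], [7, Appendix A]. It presupposes that such a trajectory exists, whereas the maximizing feedback can be discontinuous. Hirsch et al. [6] obtain trajectory guarantees without this supposition for disturbance-free systems, again through viscosity solutions.

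Our approach is to sample the feedback and hold it. This device is due to Krasovskii and Subbotin [8], and playing piecewise constant controls against a non-anticipative strategy is standard [5, 9]. What we add is the observation that one sampled estimate, read in both directions of time, gives the whole theorem (Table 1).

The article makes two contributions.

1. We give a short, self-contained proof of the supersolution theorem. The supersolution need not be bounded or have a nonzero gradient on its zero set.
2. We show that the FRT must be defined with an entry margin for the theorem to hold. The bound on the value function does not depend on this point.

Section 2 fixes the setting, and Section 3 contains the entire proof of the main theorem. Section 4 treats the margin and, for completeness, the results of [1] on sets with differentiable boundary. Sections 5 and 6 discuss the scope and conclude.

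*Notation:* $B_r(x)$ is the closed Euclidean ball, $B_r:=B_r(0)$, $\mathrm{Int}(A)$ and $A^c$ are the interior and complement of $A$, and $W^+:=\max\{W,0\}$.

**Table 1.** Ingredients of the two proofs.

| Conclusion | Proof in [1] | This article |
|---|---|---|
| Value bound | Viscosity verification; dynamic programming and uniqueness from [4] | Lemma 1, backward in time |
| FRT inclusion | Value bound; level set results from [4, 5] | Lemma 1, backward in time |
| Invariance | Tangential characterization from [5] | Lemma 1, forward in time |

## 2 Background

### 2.1 Control Invariance

Let $I$ be either $[0,\infty)$ or $(-\infty,0]$, and consider
$$
\dot{\mathrm x}(t)=f(\mathrm x(t),\mathrm u(t),\mathrm d(t))\quad\text{for a.e. }t\in I,\qquad \mathrm x(0)=x, \tag{1}
$$
with measurable signals $\mathrm u:I\to U$ and $\mathrm d:I\to D$. The following is assumed throughout.

**Assumption 1.** $U$ and $D$ are nonempty compact subsets of Euclidean spaces. The map $f:\mathbb R^n\times U\times D\to\mathbb R^n$ is continuous, bounded in norm by $M$, and $L$-Lipschitz in the state.

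A *strategy* $\xi$ on $I$ maps control signals to disturbance signals non-anticipatively: if two controls agree a.e. between $0$ and $t$, so do their images. We call $\xi$ *forward* or *backward* according to $I$. The trajectory of $\mathrm u$ against $\xi$ is the unique solution of (1) with $\mathrm d=\xi[\mathrm u]$.

**Definition 1** ([5], [1, Definition 2]). A set $S$ is *robustly control invariant* if, for every $x\in S$, forward strategy $\xi$, and $\varepsilon,T>0$, some control keeps the trajectory in $S+B_\varepsilon$ on $[0,T]$.

### 2.2 Forward Reachability

**Definition 2** (Inevitable FRT). For an open set $O$, we write $x\in\mathrm{FRT}(O)$ if there are a backward strategy $\xi$, a time $T>0$, and a compact set $K\subset O$ such that the trajectory of every control against $\xi$ meets $K$ during $[-T,0]$.

These trajectories stay in $B_{MT}(x)$, so the role of $K$ is to require entry into $O$ by a positive margin. Section 4.1 compares this with the wording in [1].

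Fix $\gamma>0$, a set $C\subset\mathbb R^n$, and a function $h_C:\mathbb R^n\to\mathbb R$ that is positive on $\mathrm{Int}(C)$. The FRT value function is
$$
V_\gamma(x):=\sup_{\xi}\,\inf_{\mathrm u}\,\sup_{t\le0}\;e^{\gamma t}h_C(\mathrm x(t)), \tag{2}
$$
where $\xi$ ranges over backward strategies.

### 2.3 Supersolutions

For $W\in C^1(\mathbb R^n)$, let $C_W:=\{W>0\}$ and define the continuous function
$$
g(z,u):=\min_{d\in D}\nabla W(z)\cdot f(z,u,d)+\gamma W(z).
$$
The barrier constraint is
$$
\max_{u\in U}g(z,u)\ge0\qquad\text{for all }z\in C_W. \tag{3}
$$

**Definition 3.** $W\in C^1(\mathbb R^n)$ is a *supersolution* if it satisfies (3) and $W\ge h_C$ on $\mathbb R^n$.

In [1], the barrier constraint is also imposed where $W=0$. We do not need it there.

## 3 FRT Value Function and CBF

We first show that the control can make $e^{\gamma t}W^+(\mathrm x(t))$ almost nondecreasing on either half-line.

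**Lemma 1.** Let $W\in C^1(\mathbb R^n)$ satisfy (3). For every $x\in\mathbb R^n$, strategy $\xi$ on $I$, and $\varepsilon>0$, there is a control whose trajectory satisfies
$$
e^{\gamma s}W^+(\mathrm x(s))\le e^{\gamma t}W^+(\mathrm x(t))+\varepsilon\qquad\text{for all }s\le t\text{ in }I. \tag{4}
$$

*Proof.* Put $\eta(t):=\frac\varepsilon2e^{-|t|-\gamma t}$. On each unit interval of $I$, all trajectories through $x$ stay in one ball and have speed at most $M$. Also, $g$ is uniformly continuous on that ball times $U$, and $\eta$ has a positive minimum on the interval. We can therefore cut each unit interval into finitely many closed cells so that
$$
|g(\mathrm x(t),u)-g(\mathrm x(s),u)|\le\eta(t) \tag{5}
$$
for every such trajectory, every $u\in U$, and all $s,t$ in a common cell. List the endpoints as $0=t_0,t_1,\dots$ in order of increasing $|t_k|$.

Define the control one cell at a time. Once it is fixed between $0$ and $t_k$, non-anticipativity determines $\mathrm x(t_k)$, however the control is continued. Between $t_k$ and $t_{k+1}$, hold a maximizer $u_k$ of $g(\mathrm x(t_k),\cdot)$.

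Suppose $t$ lies in this cell and $W(\mathrm x(t))>0$. By (3), some $u^*$ has $g(\mathrm x(t),u^*)\ge0$. Using (5), the choice of $u_k$, and (5) again,
$$
g(\mathrm x(t),u_k)\ \ge\ g(\mathrm x(t_k),u_k)-\eta(t)\ \ge\ g(\mathrm x(t_k),u^*)-\eta(t)\ \ge\ -2\eta(t).
$$

The function $\varphi(t):=e^{\gamma t}W^+(\mathrm x(t))$ is locally Lipschitz. At almost every $t$ with $\varphi(t)>0$, the chain rule gives
$$
\dot\varphi(t)\ge e^{\gamma t}g(\mathrm x(t),u_k)\ge-\varepsilon e^{-|t|}.
$$
At almost every $t$ with $\varphi(t)=0$ we have $\dot\varphi(t)=0$, because $t$ minimizes $\varphi$. Integrating from $s$ to $t$ and using $\int_Ie^{-|\tau|}d\tau=1$ gives (4). ∎

The main theorem follows by setting one of the two times in (4) to zero.

**Theorem 1** (Supersolution theorem of [1]). Under Assumption 1, let $W$ be a supersolution.

(a) $V_\gamma\le W^+$ on $\mathbb R^n$. In particular, $V_\gamma(x)\le W(x)$ whenever $V_\gamma(x)>0$ or $W(x)>0$.

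(b) $\mathrm{FRT}(\mathrm{Int}(C))\subset C_W$, with the FRT as in Definition 2.

(c) $C_W$ and its closure are robustly control invariant. Moreover, for every $x\in C_W$, forward strategy $\xi$, and $\theta\in(0,1)$, some control achieves $W(\mathrm x(t))\ge\theta e^{-\gamma t}W(x)$ for all $t\ge0$.

*Proof.* For every $x$, backward strategy $\xi$, and $\varepsilon>0$, Lemma 1 with $t=0$ gives a control such that
$$
e^{\gamma s}h_C(\mathrm x(s))\le e^{\gamma s}W(\mathrm x(s))\le W^+(x)+\varepsilon\qquad\text{for all }s\le0. \tag{6}
$$

(a) By (2) and (6), $V_\gamma(x)\le W^+(x)+\varepsilon$ for every $\varepsilon>0$.

(b) Let $(\xi,T,K)$ witness $x\in\mathrm{FRT}(\mathrm{Int}(C))$. Since $W\ge h_C>0$ on $K$, we have $m:=\min_KW>0$. The trajectory in (6) meets $K$ during $[-T,0]$, so $e^{-\gamma T}m\le W^+(x)+\varepsilon$. Letting $\varepsilon\to0$ gives $W(x)>0$.

(c) Lemma 1 on $[0,\infty)$, with $s=0$ and $\varepsilon=(1-\theta)W(x)$, gives $e^{\gamma t}W^+(\mathrm x(t))\ge\theta W(x)>0$. This is the stated bound, and it keeps the trajectory in $C_W$ for all time.

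For $x\in\overline{C_W}$ and given $\xi,\varepsilon,T$, pick $x'\in C_W$ within $\varepsilon e^{-LT}$ of $x$, and use the control just found for $x'$. The trajectories from $x$ and $x'$ have the same inputs, so by Gronwall's inequality they stay within $\varepsilon$ of each other on $[0,T]$. ∎

The inverse optimality of CBFs, which [1] proves first and uses to obtain the theorem, is now a special case.

**Corollary 1** (Inverse optimality). Let $W\in C^1(\mathbb R^n)$ satisfy (3). Then $\mathrm{FRT}(C_W)=C_W$. If $W$ is also bounded below, the value function (2) with $h_C=W$ equals $W^+$.

*Proof.* Apply Theorem 1 with $C=C_W$ and $h_C=W$ to get $\mathrm{FRT}(C_W)\subset C_W$ and $V_\gamma\le W^+$. The reverse inclusion follows by taking $K=\{x\}$. In (2), the choice $t=0$ gives $V_\gamma\ge W$, and $t\to-\infty$ gives $V_\gamma\ge0$. ∎

**Remark 1.** The definition of a robust CBF in [1] combines the barrier constraint with regularity requirements [1, Condition 2], including boundedness and $\nabla W\ne0$ on $\{W=0\}$. A supersolution that meets these requirements is a CBF by definition. In that case $\overline{C_W}=\{W\ge0\}$, so Theorem 1(c) gives the invariance of its safe set.

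## 4 Forward Reachability Analysis

Nothing in this section is needed for Theorem 1.

### 4.1 Example: The Entry Margin

As printed, [1, Definition 6] asks only that the trajectories meet $O$. The proofs in [1] instead treat the FRT as the complement of a leadership kernel, which involves a margin, and as the set $\{V_\gamma>0\}$ [1, Lemmas 6 and 4].

Definition 2 describes exactly this set. Suppose, as in [1], that $h_C$ is continuous and bounded, with $\{h_C>0\}=\mathrm{Int}(C)$. A witness $(\xi,T,K)$ gives $V_\gamma(x)\ge e^{-\gamma T}\min_Kh_C>0$. Conversely, if $V_\gamma(x)>c>0$, some $\xi$ forces $\sup_{t\le0}e^{\gamma t}h_C(\mathrm x(t))>c$ for every control. This $\xi$ is a witness, with any $T$ satisfying $e^{-\gamma T}\sup h_C\le c$ and with $K=\{h_C\ge c\}\cap B_{MT}(x)$.

Without the margin, Theorem 1(b) is false. Consider
$$
\dot x_1=u,\qquad \dot x_2=u\sin x_1,\qquad u\in\{-1,1\},
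$$
with $C=\{x_2\ge0\}$ and $W=h_C=\tanh x_2$. Since $\max_u\nabla W\cdot f=|\sin x_1|/\cosh^2x_2\ge0$, the function $W$ is a supersolution and a CBF in the sense of [1].

Every trajectory through the origin satisfies $x_2=1-\cos x_1$. On $[-1,0]$ we have $|x_1|\le1$, and $x_1$ cannot vanish identically because $|\dot x_1|=1$ a.e. Hence every such trajectory meets $\mathrm{Int}(C)$, although $W(0)=0$.

Related failures on zero level sets are discussed in [5, 6, 10]. The two definitions agree when there is no disturbance and each $f(z,U)$ is convex. In that case the trajectories on $[-T,0]$ through $x$ form a compact set in the uniform norm [11]. If they all meet $O$, then $\max_t\operatorname{dist}(\mathrm x(t),O^c)$ has a positive minimum over them.

### 4.2 Sets with Differentiable Boundary

Sampling also gives the results of [1] that do not involve a barrier function. We say that a closed set $S$ has $C^1$ boundary if, near each boundary point, it is the region above a $C^1$ graph in suitable coordinates. Let $\nu$ denote its inward unit normal.

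**Theorem 2.** Under Assumption 1 and Definition 2, the following are equivalent for a closed set $S$ with $C^1$ boundary.

(i) $\max_{u}\min_{d}\nu(p)\cdot f(p,u,d)\ge0$ for all $p\in\partial S$.

(ii) $S$ is robustly control invariant.

(iii) $\mathrm{FRT}(\mathrm{Int}(S))=\mathrm{Int}(S)$.

(iv) $\mathrm{Int}(S)=\mathrm{FRT}(O)$ for some open set $O$.

*Proof.* See the Appendix. ∎

The implication (iv)⇒(ii) is the invariance statement of [1, Theorem 1], and (ii)⇔(iii) is [1, Corollary 1]. If $S$ satisfies (ii) and contains $C$, then (iii) and the monotonicity of $\mathrm{FRT}$ give $\mathrm{FRT}(\mathrm{Int}(C))\subset\mathrm{Int}(S)$. This is [1, Theorem 2], and it gives the minimality in [1, Theorem 1] among invariant sets with $C^1$ boundary.

## 5 Discussion

The route through viscosity solutions establishes more than Theorem 1 requires. It characterizes a nonsmooth value function from both sides. Theorem 1 is a one-sided comparison with a function that is already smooth, so it is enough to exhibit one good control against each strategy. This is also why no regularity of $V_\gamma$ or $h_C$ enters the proof.

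We do not reprove that $V_\gamma$ is the unique viscosity solution of the HJ variational inequality [1, Theorem 3], and we never use it. Accordingly, Corollary 1 recovers the identity $V_\gamma=W^+$ of [1, Theorem 5] without its reformulation as a uniqueness statement.

The bound in Theorem 1(c) is the Barrier Guarantee of [6] with a linear rate, here in the presence of a disturbance. The result of [6] allows nonsmooth functions and nonlinear rates, which we do not treat.

## 6 Conclusions

For bounded Lipschitz dynamics, the barrier constraint of a $C^1$ function $W$ lets a sampled control keep $e^{\gamma t}W^+$ almost nondecreasing against any non-anticipative disturbance. Backward in time, this bounds the FRT value function of any $h_C\le W$ and the FRT defined with an entry margin. Forward in time, it gives robust control invariance.

## 7 Appendix: Proof of Theorem 2

The argument specializes extremal aiming [8] and the reasoning of [5] to a smooth boundary. The implication (iii)⇒(iv) is immediate.

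**(i) implies (ii) and (iii).** Take $(\sigma,A)=(1,S)$ in forward time and $(\sigma,A)=(-1,\mathrm{Int}(S)^c)$ in backward time. We claim that, from any $x\in A$ and against any strategy, the control can stay arbitrarily close to $A$ for $0\le\sigma t\le T$.

In forward time, the claim is (ii). In backward time, it shows that no point of $A$ lies in $\mathrm{FRT}(\mathrm{Int}(S))$, because a compact subset of $\mathrm{Int}(S)$ has positive distance from $A$. Since $O\subset\mathrm{FRT}(O)$ always holds, this gives (iii).

To prove the claim, build the control cell by cell as in Lemma 1, on the grid $t_k=\sigma k\delta$ with $0<\delta\le1$. Let $x_k=\mathrm x(t_k)$, let $p_k$ be a nearest point of $A$ to $x_k$, and put $r_k=\|x_k-p_k\|$. If $r_k=0$, hold any input $u_k$. Otherwise $p_k\in\partial S$ and $x_k-p_k=-\sigma r_k\nu(p_k)$, and we hold a maximizer $u_k$ in (i) at $p_k$. In both cases, throughout the cell and for every $d$,
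$$
\sigma(x_k-p_k)\cdot f(\mathrm x(t),u_k,d)\le Lr_k\|\mathrm x(t)-p_k\|\le Lr_k(r_k+M\delta).
$$
Expanding $\|x_{k+1}-p_k\|^2$ gives
$$
r_{k+1}^2\le r_k^2+2L\delta r_k(r_k+M\delta)+M^2\delta^2\le(1+3L\delta)r_k^2+(1+L)M^2\delta^2.
$$
Since $r_0=0$, we get $r_k^2\le Te^{3LT}(1+L)M^2\delta$ whenever $k\delta\le T$. Within a cell, the distance to $A$ is at most $r_k+M\delta$. Taking $\delta$ small proves the claim.

**Each of (ii) and (iv) implies (i).** Suppose (i) fails at $p$. Then there is $c>0$ such that every $u$ admits a $d$ with $\nu(p)\cdot f(p,u,d)<-2c$. This condition is open in $u$ and $U$ is compact, so we can take $d=\beta(u)$ for a Borel map $\beta$ with finitely many values.

Let the disturbance play $\beta(\mathrm u(t))$, which is non-anticipative in both directions of time. For small $\tau>0$, every resulting trajectory through $p$ has its velocity on $|t|\le\tau$ in the compact convex set
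$$
Z:=\{z:\|z\|\le M,\ \nu(p)\cdot z\le-c\}.
$$
Hence $\mathrm x(\pm\tau)\in p\pm\tau Z$. Because $\partial S$ is differentiable at $p$, we may take $\tau$ so small that $p+\tau Z$ misses $S$ and $Q:=p-\tau Z$ lies in $\mathrm{Int}(S)$. The compact set $p+\tau Z$ then has positive distance from $S$, so (ii) fails.

Suppose (iv) holds. Each $z\in Q$ has a witness $(\xi_z,T_z,K_z)$. Enlarge $K_z$ to $K_z+B_r\subset O$ for a small $r>0$. By Gronwall's inequality, this triple is then a witness for every state in a neighborhood of $z$. Finitely many of these neighborhoods cover $Q$.

Let the disturbance play $\beta$ on $[-\tau,0]$ and then switch to the time-shifted strategy of the first neighborhood containing $\mathrm x(-\tau)$. This strategy is non-anticipative. It forces every trajectory through $p$ into the union of the finitely many sets $K_z$ within time $\tau+\max T_z$. Thus $p\in\mathrm{FRT}(O)=\mathrm{Int}(S)$, contradicting $p\in\partial S$. ∎

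## References

[1] J. J. Choi, D. Lee, B. Li, J. P. How, K. Sreenath, S. L. Herbert, and C. J. Tomlin. A forward reachability perspective on control barrier functions and discount factors in reachability analysis. arXiv:2310.17180. Statement numbers refer to the version with this title.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Transactions on Automatic Control*, 62(8):3861–3876, 2017.

[3] I. M. Mitchell. Comparing forward and backward reachability as tools for safety analysis. In *Hybrid Systems: Computation and Control*, 2007.

[4] B. Xue, Q. Wang, N. Zhan, M. Fränzle, and S. Feng. Reach-avoid differential games based on invariant generation. arXiv:1811.03215, 2018.

[5] P. Cardaliaguet. A differential game with two players and one target. *SIAM Journal on Control and Optimization*, 34(4):1441–1460, 1996.

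[6] D. Hirsch, J. F. Fisac, and S. Herbert. Viscosity CBFs: Bridging the control barrier function and Hamilton-Jacobi reachability frameworks in safe control theory. arXiv:2510.09929, 2025.

[7] S. Jang and W. Xiao. Reliable conditioned Hamilton-Jacobi reachability via subsolution learning on exact local windows. arXiv:2611.19088, 2026.

[8] N. N. Krasovskii and A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

[9] L. C. Evans and P. E. Souganidis. Differential games and representation formulas for solutions of Hamilton-Jacobi-Isaacs equations. *Indiana University Mathematics Journal*, 33:773–797, 1984.

[10] D. Hirsch, W. McEneaney, J. Fisac, C. Tomlin, and S. Herbert. An update to the level set theorems in Hamilton-Jacobi reachability analysis. arXiv:2607.17435, 2026.

[11] A. F. Filippov. On certain questions in the theory of optimal control. *SIAM Journal on Control*, 1(1):76–84, 1962.
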